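# FOR WHICH FEASIBLE SETS IS IT SAFE TO CONSTRAIN THE IMPLICIT LAGRANGIAN?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Facchinei and Kanzow [*JOTA, Vol. 92, pp. 99–115, 1997*] showed that the conditions which make an unconstrained stationary point of the implicit Lagrangian a solution of a complementarity problem remain sufficient when nonnegativity constraints are added. We ask which closed convex sets $K$ can take the place of the orthant, the implicit Lagrangian being understood as the D-gap function of a variational inequality over $K$. We prove that KKT-points with a positive definite Jacobian are always solutions if and only if the projection onto $K$ satisfies one inequality, which does not depend on the parameters of the merit function. On every other set, some smooth strongly convex problem has a strict constrained local minimizer of the merit function which is not a solution. A cone satisfies the inequality if and only if it is generated by vectors with pairwise nonpositive inner products. Hence the orthant is, up to rotation, the only such self-dual cone. A polytope satisfies it if and only if it is a zonotope inscribed in a sphere. For smooth or strictly convex bodies, constant width is necessary; it is sufficient in the plane, but not in $\mathbb R^3$. Finally, we give a bound on the Jacobian, with a sharp constant, under which the constraints can be added for every $K$.

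**Key words:** Variational inequalities, implicit Lagrangian, D-gap function, stationary points, metric projection, inscribed zonotopes, constant width.

**Abbreviated title:** Constraining the Implicit Lagrangian.

## 1 Introduction

Let $K\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable. The *variational inequality* VI$(K,F)$ asks for an $x\in K$ such that
$$F(x)^T(z-x)\ge0\qquad\forall z\in K.$$
Fix two parameters $0<a<b$ and put
$$g_t(x,y):=\max_{z\in K}\Big\{y^T(x-z)-\frac1{2t}\|x-z\|^2\Big\},\qquad \Phi:=g_b-g_a,\qquad M(x):=\Phi(x,F(x)).$$
For $K=\mathbb R^n_+$, $b=\alpha$ and $a=1/\alpha$, the function $M$ is the *implicit Lagrangian* of Mangasarian and Solodov [12]. The extension to general $K$, known as the *D-gap function*, is due to Peng [13] and to Yamashita, Taji and Fukushima [18]. It is continuously differentiable and nonnegative, and its zeros are the solutions of VI$(K,F)$.

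An unconstrained stationary point of $M$ at which $F'$ is positive definite is a solution. This was proved in [17] for the orthant and in [18] for every $K$. Later work relaxed the assumptions on $F$, sometimes by updating the parameters; see [2, 6, 10, 16].

Since $F$ often has no meaning away from $K$, it is natural to consider instead the problem
$$\min_{x\in K}M(x).\tag{1}$$
The constraint creates new candidates for minimizers on the boundary. For the orthant, Facchinei and Kanzow [5] proved that this does no harm: a single regularity condition, implied by positive definiteness of $F'$, decides whether an unconstrained stationary point or a KKT-point of (1) is a solution. Solodov [15] studied further bound constrained reformulations. Moreover, Fukushima [7] had shown that the stationary points of $g_t(x,F(x))$ over an *arbitrary* $K$ are solutions if $F'$ is positive definite. One would therefore expect the same of (1). As far as we know, this has not been examined.

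We show that it is false, and we characterize the sets for which it is true. With $P$ the projection onto $K$ and $N(x)$ the normal cone at $x$, they are the sets such that
$$\|P(p+\nu)-x\|\le\|P(p)-x\|\qquad\forall p\in\mathbb R^n,\ x\in K,\ \nu\in N(x).\tag{2}$$
We then determine all cones, all polytopes and all compact planar sets with this property. Boxes, balls, permutahedra and the Reuleaux triangle have it. Simplices of dimension at least two, nonspherical ellipsoids, and the nonpolyhedral second-order and semidefinite cones do not.

The classes of sets that appear are known from other contexts. Inscribed zonotopes were studied by Manecke and Sanyal [11], who characterized them by projections along edges; our treatment of their faces is close in spirit to theirs. The full-dimensional pointed cones that we find are the duals of the isotone projection cones of Isac and Németh [9], and our condition on their faces is a dual form of the orthogonal projectional exposedness in [1]. We are not aware of an earlier appearance of (2), or of a connection between these classes and merit functions.

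Section 2 collects some tools, and Section 3 proves the characterization. Section 4 treats cones and polytopes, and Section 5 compact sets. Section 6 shows what remains true for arbitrary $K$.

Our notation is as follows. Norms are Euclidean and $B$ is the closed unit ball. Positive definite matrices need not be symmetric. $P_C$ is the projection onto a closed convex set $C$. The set of maximizers of $w^Tz$ over $K$ is $G(w)$. Faces are nonempty and include $K$ itself. For a face $G$, $V_G$ is the subspace parallel to its affine hull and $\Pi_G$ is the orthogonal projector onto $V_G$. A *KKT-point* of (1) is an $x\in K$ with $-\nabla M(x)\in N(x)$. Standard facts on projections and on convex sets can be found in [6] and [14].

## 2 Preliminaries

The first lemma consists of essentially known properties of $\Phi$, cf. [18].

**Lemma 2.1** *The gradient of $\Phi$ is Lipschitz continuous. With $z_t:=P(x-ty)$, $u:=\nabla_x\Phi(x,y)$ and $v:=\nabla_y\Phi(x,y)$, we have*
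$$v=z_a-z_b,\qquad u^Tv\ge0,\qquad v+au=(1-a/b)(x-z_b),\tag{3}$$
$$\Phi(x,y)=\int_a^b\frac{\|x-z_t\|^2}{2t^2}\,dt.\tag{4}$$

**Proof.** The maximum defining $g_t$ is attained only at $z_t$, and $w_t:=(x-z_t)/t-y\in N(z_t)$. Danskin's theorem gives $\nabla_xg_t=-w_t$, $\nabla_yg_t=x-z_t$ and $\partial_tg_t=\|x-z_t\|^2/(2t^2)$. Thus $u=w_a-w_b$ and $v=z_a-z_b$. The inequality in (3) is the monotonicity of $N$, and the other claims follow by substitution. □

Whenever a point $x$ and a function $F$ are given, $u,v,z_t$ refer to $y=F(x)$. Then
$$\nabla M(x)=u+F'(x)^Tv,\tag{5}$$
and $x$ solves VI$(K,F)$ if and only if $x=z_t$ for one, or equivalently every, $t>0$.

**Lemma 2.2** *Let $C$ be closed and convex, and suppose that the set $C'$ of maximizers of $w^Tz$ over $C$ is nonempty. Then $P_C(p+Tw)\to P_{C'}(p)$ as $T\to\infty$.*

**Proof.** Put $z=P_C(p+Tw)$ and $z'=P_{C'}(p)$. Comparing the distances of these points from $p+Tw$ gives
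$$\|z-p\|^2+2T\,w^T(z'-z)\le\|z'-p\|^2,$$
where both terms on the left are nonnegative. Hence $z$ stays bounded, and each cluster point lies in $C'$ and is no farther from $p$ than $z'$ is. It therefore equals $z'$. □

## 3 Constrained Stationary Points

**Definition 3.1** *The set $K$ is called* admissible *if it satisfies (2).*

We need several forms of this condition. The important point is that a single ratio $\kappa$ suffices in (c).

**Lemma 3.2** *The following statements are equivalent.*

*(a) $K$ is admissible.*

*(b) For all $x\in K$, $\nu\in N(x)$ and $d\in\mathbb R^n$, the function $t\mapsto\nu^TP(x+td)$ is nonincreasing on $(0,\infty)$.*

*(c) There is a $\kappa>1$ such that*
$$\nu^T\big(P(x+\kappa d)-P(x+d)\big)\le0\qquad\forall x\in K,\ \nu\in N(x),\ d\in\mathbb R^n.\tag{6}$$

*(d) For all $x\in K$, $p\in\mathbb R^n$ and $\mu>0$,*
$$x+\frac1\mu\Big(P\big(p+\mu(p-x)\big)-P(p)\Big)\in K.$$

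**Proof.** Admissibility means that, for $x\in K$, the integrand in (4) never decreases when a vector $\nu\in N(x)$ is added to $y$. The integrand is continuous in $t$. So admissibility holds if and only if $\Phi(x,y+\nu)\ge\Phi(x,y)$ for all such $x,y,\nu$ and *all* pairs $a<b$. By (3), this is equivalent to $\nu^T(z_a-z_b)\ge0$ for all these data, which is (b).

Clearly (b) implies (c). Taking $p=x+d$ in (d) gives (6) for every $\kappa=1+\mu$, so (d) implies (b).

To derive (d) from (c), we adapt the resolvent argument for invariant convex sets, cf. [4]. By summation, (6) also holds for all positive integer powers of $\kappa$, so $\kappa$ may be taken arbitrarily large. Fix $x\in K$, $p$ and $\mu>0$, and let
$$s:=1/\mu,\qquad s_0:=1/(\kappa-1)<s,\qquad z:=P(p),\qquad w:=p-z\in N(z).$$
Define
$$H(\xi):=P\Big(z+\frac{(1+s)w+z-\xi}{s_0}\Big)-z.$$
The point $\bar p:=z+\frac{1+s}{1+s_0}w$ projects onto $z$, and $H(\xi)=P(\xi+\kappa(\bar p-\xi))-P(\bar p)$. By (6), therefore, $\nu^TH(\xi)\le0$ whenever $\xi\in K$ and $\nu\in N(\xi)$.

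Since $P$ is monotone, the continuous map $\xi\mapsto\xi-x-(s-s_0)H(\xi)$ is strongly monotone. Its variational inequality over $K$ thus has a solution $\xi$, that is,
$$\nu:=x-\xi+(s-s_0)H(\xi)\in N(\xi).$$
It follows that $\|\nu\|^2=\nu^T(x-\xi)+(s-s_0)\nu^TH(\xi)\le0$. Hence
$$x+(s-s_0)H(\xi)=\xi\in K.\tag{7}$$

Let $\zeta:=z+H(\xi)$. By the definition of $H$ and by (7), the cone $N(\zeta)$ contains
$$(1+s)w+z-\xi-s_0H(\xi)=(1+s)w+z-x-sH(\xi)=s\big(p+\mu(p-x)-\zeta\big).$$
Thus $\zeta=P(p+\mu(p-x))$, and $H(\xi)=P(p+\mu(p-x))-P(p)$ does not depend on $\kappa$. Letting $\kappa\to\infty$ in (7) gives (d). □

Our main result can now be stated.

**Theorem 3.3** *For any fixed $0<a<b$, the following statements are equivalent.*

*(a) $K$ is admissible.*

*(b) For every continuously differentiable $F$, every KKT-point $x^*$ of (1) with $F'(x^*)$ positive definite solves VI$(K,F)$.*

*(c) For every $F(x)=Ax+q$ with $A$ symmetric and positive definite, every KKT-point of (1) solves VI$(K,F)$.*

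*(d) For every strongly convex $f\in C^\infty$ with Lipschitz gradient $F=\nabla f$, every strict local minimizer of (1) solves VI$(K,F)$.*

**Proof.** Assume (a), let $x^*$ be as in (b), and put $\nu:=-\nabla M(x^*)\in N(x^*)$. By Lemma 3.2(b), (3) and (5),
$$0\le\nu^Tv=-u^Tv-v^TF'(x^*)v\le-v^TF'(x^*)v.\tag{8}$$
Hence $v=0$, and so $\nu=-u=(1/a-1/b)(z_b-x^*)$. Since $z_b\in K$, we also have $\nu^T(z_b-x^*)\le0$. Therefore $x^*=z_b$, which proves (b). Statements (c) and (d) follow from (b).

Now let $K$ be inadmissible. By Lemma 3.2, (6) fails for $\kappa=b/a$. Taking $y=-d/a$, we obtain $x^*\in K$, $\nu\in N(x^*)$ and $y$ such that the vectors $u,v$ belonging to $(x^*,y)$ satisfy $\nu^Tv<0$. Choose $T>0$ so large that $\eta:=-u-T\nu$ satisfies $v^T\eta>0$. The matrix
$$A:=I-\frac{vv^T}{v^Tv}+\frac{\eta\eta^T}{v^T\eta}$$
is symmetric and positive definite, and $Av=\eta$. For $F(x):=y+A(x-x^*)$, formula (5) gives $\nabla M(x^*)=-T\nu$. So $x^*$ is a KKT-point. It is not a solution, because $v\ne0$. Thus (c) fails.

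To refute (d), let $c(h):=(v^Th)\|h\|^2/\|v\|^2$, so that $v^T\nabla c(h)\ge\|h\|^2$. Let $L$ be a Lipschitz constant of $\nabla\Phi$, and fix $R>\frac L2(1+\|A\|^2)$. Take a compactly supported $\chi\in C^\infty$ which equals $1$ near the origin, and put
$$f(x^*+h):=y^Th+\tfrac12h^TAh+R\,\chi(h/\varepsilon)\,c(h).$$
The Hessian of the last term is uniformly $O(\varepsilon)$. Hence $f$ is strongly convex with Lipschitz gradient for a small fixed $\varepsilon>0$. For small $h$ we have $F(x^*+h)=y+Ah+R\nabla c(h)$, and therefore
$$\begin{aligned}M(x^*+h)-M(x^*)&\ge u^Th+v^T\big(Ah+R\nabla c(h)\big)-\tfrac L2\big(\|h\|^2+\|Ah+R\nabla c(h)\|^2\big)\\&\ge-T\nu^Th+\big(R-\tfrac L2(1+\|A\|^2)\big)\|h\|^2-O(\|h\|^3).\end{aligned}$$
Since $\nu^Th\le0$ whenever $x^*+h\in K$, the point $x^*$ is a strict local minimizer of (1). As before, it is not a solution. □

In both counterexamples the solution is the only unconstrained stationary point of $M$, by [18]. The failure is thus caused entirely by the constraint.

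By Lemma 3.2(b), a Cartesian product is admissible if and only if its factors are, and then (8) holds block by block. For the orthant it reads $v_i[F'(x^*)^Tv]_i\le0$ for all $i$, which recovers the P-matrix criterion of [5].

## 4 Cones and Polytopes

Admissibility forces every face to fit into $K$ at every position transversal to that face.

**Lemma 4.1** *Every face $G$ of an admissible set $K$ is admissible and satisfies*
$$x+\Pi_G(z-x)\in K\qquad\forall x\in K,\ z\in G.\tag{9}$$
*Conversely, a polyhedron whose faces all satisfy (9) is admissible.*

**Proof.** For closed convex $C\subseteq K$, consider the property
$$x+\mu^{-1}\big(P_C(p+\mu(p-x))-P_C(p)\big)\in K\qquad\forall x\in K,\ p\in\mathbb R^n,\ \mu>0.\tag{10}$$
It holds for $C=K$ by Lemma 3.2. Replacing $p$ by $p+Tw$ and using Lemma 2.2, we see that it passes from $C$ to every exposed face of $C$. Every face is reached from $K$ by taking exposed faces finitely often. So (10) holds for $C=G$.

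If $x\in G$, the point in (10) lies in $K\cap\operatorname{aff}G=G$. Hence $G$ is admissible. If $p=z$ lies in the relative interior of $G$ and $\mu$ is small, then $P_G(z+\mu(z-x))=z+\mu\Pi_G(z-x)$. This proves (9) for such $z$, and by closedness for all $z\in G$.

For the converse, let $x\in K$ and $\nu\in N(x)$. The path $z(t):=P(x+td)$ is continuous and piecewise affine. In the interior of each piece it stays in the relative interior of one face $G$. There $\dot z\in V_G$ and $x+td-z\perp V_G$, which gives
$$t\dot z=t\,\Pi_Gd=\Pi_G(z-x).$$
By (9), $\nu^T\dot z\le0$, and Lemma 3.2(b) applies. □

**Theorem 4.2** *A closed convex cone $K$ is admissible if and only if it is generated by finitely many vectors $e_1,\dots,e_m$ with $e_i^Te_j\le0$ for all $i\ne j$.*

**Proof.** Let $K$ be admissible, with lineality space $L$. The pointed cone $K_0:=K\cap L^\perp$ is generated by its extreme rays. Let $e\ne e'$ be unit vectors on two of them. Applying (9) to the face $L+\mathbb R_+e$ with $x=e'$ and $z=0$, we obtain
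$$e'':=e'-(e^Te')e\in K_0.$$
If $e^Te'>0$, the decomposition $e'=e''+(e^Te')e$ contradicts the extremality of $e'$. So these unit vectors have pairwise nonpositive inner products, and by compactness of the sphere there are finitely many. Together with an orthonormal basis of $L$ and its negative, they generate $K$.

Conversely, let $K$ be generated by unit vectors as stated. The matrix $I-e_je_j^T$ sends $e_j$ to $0$, and sends $e_i$ to $e_i+|e_i^Te_j|e_j$ for $i\ne j$. It therefore maps $K$ into $K$. A face $G\ne\{0\}$ is generated by a subfamily $(e_j)_{j\in J}$, and
$$S:=\frac1{|J|}\sum_{j\in J}(I-e_je_j^T)$$
also maps $K$ into $K$. This matrix is symmetric, its spectrum lies in $[0,1]$, and its fixed space is $V_G^\perp$. Hence $S^k\to I-\Pi_G$. Consequently $x+\Pi_G(z-x)=(I-\Pi_G)x+z\in K$ for $x\in K$ and $z\in G$. Since (9) is trivial for $G=\{0\}$, Lemma 4.1 completes the proof. □

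**Corollary 4.3** *Up to an orthogonal transformation, $\mathbb R^n_+$ is the only admissible self-dual cone in $\mathbb R^n$. No nonpolyhedral cone is admissible. In particular, (b)–(d) of Theorem 3.3 fail for the second-order cone in dimension at least $3$ and for the cone of positive semidefinite matrices of order at least $2$.*

**Proof.** A self-dual cone has interior points, and its elements have nonnegative inner products. The nonzero generators in Theorem 4.2 therefore form an orthogonal basis. The other claims are immediate. □

For bounded sets, (9) ties opposite faces together.

**Lemma 4.4** *If $K$ is compact and admissible, then for every $w$ there is a $\zeta\perp V_{G(w)}$ with $G(-w)=G(w)-\zeta$.*

**Proof.** Put $G:=G(w)$ and fix $x\in G(-w)$. The vector $\zeta:=(I-\Pi_G)(z-x)$ is the same for all $z\in G$. By (9), $z-\zeta=x+\Pi_G(z-x)$ lies in $K$. It even lies in $G(-w)$, because $w\perp V_G$. Thus $G-\zeta\subseteq G(-w)$.

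In the same way, $G(-w)-\zeta'\subseteq G$ for some $\zeta'$. Then $G-\zeta-\zeta'\subseteq G$, and boundedness forces $\zeta'=-\zeta$. The two inclusions give the claim. □

Recall that a *zonotope* is a finite sum of segments. We use the following theorem of Bolker [3, Theorem 3.3], see also [11, Theorem 2.3]: a polytope is a zonotope if and only if all its two-dimensional faces are centrally symmetric.

**Theorem 4.5** *A polytope is admissible if and only if it is a zonotope whose vertices lie on a sphere.*

**Proof.** Let $K$ be admissible. Its two-dimensional faces are admissible polygons. By Lemma 4.4, their edges come in opposite pairs of equal length, so they are centrally symmetric. Hence $K$ is a zonotope, which we center at the origin.

For an edge $G(w)=[p,q]$ we have $G(-w)=[-p,-q]$. Comparing midpoints in Lemma 4.4 gives $\zeta=p+q$, so $p+q\perp p-q$. Thus $\|p\|=\|q\|$. As the edge graph is connected, all vertices have the same norm.

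Conversely, let the vertices of $K=\sum_i[-s_i,s_i]$ lie on a sphere with center $c_0$. For each vertex $p$ we have $\|p-c_0\|=\|p+c_0\|$, so $p\perp c_0$. Hence all vertices have the same norm.

Fix a face $G$ and put $V:=V_G$ and $Z:=\sum_{s_i\in V}[-s_i,s_i]$. Every face of $K$ with parallel subspace $V$ has the form $c+Z$. For each vertex $p$ of $Z$, both $c+p$ and $c-p$ are vertices of $K$, whence $c\perp p$. Therefore $c\perp V$. In particular, $\Pi_GG=Z$.

Let $c'$ be a vertex of $(I-\Pi_G)K$, exposed by $w\in V^\perp$. Then $G(w)=K\cap(c'+V)$. The subspace parallel to this face lies in $V$ and contains all $s_i\in V$, so it equals $V$. By the preceding paragraph, $G(w)=c'+Z$. Taking convex combinations of the vertices $c'$, we get
$$(I-\Pi_G)K+Z\subseteq K.$$
This is (9), and Lemma 4.1 shows that $K$ is admissible. □

Thus boxes, regular polygons with an even number of sides, and the convex hull of the permutations of $(1,\dots,n)$ are admissible. Simplices of dimension at least two and $\ell_1$-balls of dimension at least three are not. Using another inner product in the definition of $g_t$ amounts to a linear change of variables. It cannot repair these sets, nor any nonpolyhedral cone.

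## 5 Compact Sets and Constant Width

A compact convex set $K$ has *constant width* if $K-K$ is a ball or a point. Such sets have the following property in common with inscribed zonotopes.

**Theorem 5.1** *If $K$ is compact and admissible, then all extreme points of $K-K$ have norm $\operatorname{diam}K$.*

**Proof.** We use induction on $\dim K$, the claim being trivial for $\dim K\le1$. Passing to the affine hull, assume $\dim K=n\ge2$. Let $D:=K-K$, and let $E$ be its set of extreme points.

*Step 1.* For $w\ne0$, Lemma 4.4 shows that the face of $D$ exposed by $w$ is
$$D(w)=G(w)-G(-w)=\zeta+G(w)-G(w),\qquad\zeta\perp V_{G(w)}.$$
The face $G(w)$ is admissible and has lower dimension. By induction, all points of $E\cap D(w)$ have the same squared norm, which we call $\Lambda(w)$. We must show that $\Lambda$ is constant.

*Step 2.* Let $\xi$ be an exposed point of $D$. Then $\xi=x-\bar x$, where $G(w)=\{x\}$ and $G(-w)=\{\bar x\}$ for some $w$. For $z\in K$, apply (2) with $p=z-Tw$ and $\nu=Tw$. By Lemma 2.2,
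$$\|z-x\|\le\|P(z-Tw)-x\|\to\|\xi\|\qquad(T\to\infty).$$
Squaring gives $\|z-\bar x\|^2\le2\xi^T(z-\bar x)$. By symmetry, $\|x-z'\|^2\le2\xi^T(x-z')$ for $z'\in K$. Adding these inequalities and writing $\xi'=z'-z$, we obtain
$$\|\xi-\xi'\|^2\le4\,\xi^T(\xi-\xi')\qquad\forall\xi'\in D.\tag{11}$$

Every extreme point is a limit of exposed points (Straszewicz's theorem), so (11) holds for all $\xi\in E$. Conversely, a point $\xi\in D$ satisfying (11) is exposed, by the vector $\xi$ itself. Hence $E$ is closed.

It follows that $\Lambda$ is continuous. Indeed, if $w_k\to w\ne0$ and $\xi_k\in E\cap D(w_k)$, then all cluster points of $(\xi_k)$ lie in $E\cap D(w)$.

For $\xi,\xi'\in E$, (11) also gives $\xi^T\xi'\le\min\{\|\xi\|^2,\|\xi'\|^2\}$. Therefore
$$\big|\,\|\xi\|^2-\|\xi'\|^2\big|\le\|\xi-\xi'\|^2.\tag{12}$$

*Step 3.* Let $h$ be the support function of $D$. For almost every $w$ we have $D(w)=\{\nabla h(w)\}$, and hence $\Lambda(w)=\|\nabla h(w)\|^2$. The gradient of a finite convex function has locally bounded variation [8, Section 6.3].

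Let $Q$ be a closed ball not containing $0$, and let $e$ be a unit vector. By (12) and the continuity of $\Lambda$, we have, as $\varepsilon\downarrow0$,
$$\begin{aligned}\int_Q|\Lambda(w+\varepsilon e)-\Lambda(w)|\,dw&\le\sup_{w\in Q}|\Lambda(w+\varepsilon e)-\Lambda(w)|^{1/2}\int_Q\|\nabla h(w+\varepsilon e)-\nabla h(w)\|\,dw\\&=o(1)\cdot O(\varepsilon).\end{aligned}$$
So the distributional gradient of $\Lambda$ vanishes on the connected set $\mathbb R^n\setminus\{0\}$, and $\Lambda$ is constant. Every point of $E$ lies in some $D(w)$, and the largest norm on $E$ is $\operatorname{diam}K$. The claim follows. □

A *convex body* is a compact convex set with interior points. It is *smooth* if each boundary point has a unique outer unit normal.

**Corollary 5.2** *An admissible convex body which is strictly convex or smooth has constant width.*

**Proof.** If $K$ is strictly convex, so is $D=K-K$. Every boundary point of $D$ is then extreme, and $D$ is a ball.

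If $K$ is smooth, so is $D$. Almost every $w$ exposes a single point $\xi$ of $D$. This point has maximal norm, so $\xi$ is itself normal to $D$ at $\xi$. Hence $w$ is a positive multiple of $\xi$, and $h(w)=\|w\|\operatorname{diam}K$. By continuity this holds for all $w$. □

In particular, an ellipsoid or an $\ell_p$-ball with $1<p<\infty$ can be admissible only if it is a Euclidean ball.

We turn to sufficient conditions. For $x\in K$, $\nu\in N(x)$ and $d\in\mathbb R^n$, the path $z(t):=P(x+td)$ is Lipschitz. By Lemma 3.2(b), it suffices to show that $\nu^T\dot z(t)\le0$ for almost all $t>0$. This is clear on the initial interval on which $x+td\in K$. Beyond it we write
$$x+td=z+\rho w,\qquad\rho>0,\quad\|w\|=1,\quad w\in N(z),$$
with $z,\rho,w$ locally Lipschitz in $t$. At points of differentiability,
$$w^T\dot z=0,\qquad d^T\dot z\ge\|\dot z\|^2.\tag{13}$$
The first relation holds because $\tau\mapsto w(t)^Tz(\tau)$ is maximal at $\tau=t$. The second follows from the firm nonexpansiveness of $P$.

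**Theorem 5.3** *A compact convex set $K\subset\mathbb R^2$ is admissible if and only if $G(-w)$ is a translate of $G(w)$ for every $w$ and all extreme points of $K-K$ have the same norm. In particular, every planar body of constant width is admissible.*

**Proof.** Necessity follows from Lemma 4.4 and Theorem 5.1.

For sufficiency, suppose $\dot z(t)\ne0$ and let $e:=\dot z/\|\dot z\|$. By (13), $e\perp w$ and $\lambda:=e^T(z-x)=t\,e^Td>0$. We claim that $e^T(z-\bar z)=0$ for some $\bar z\in G(-w)$.

*Case 1: $G(w)$ is a segment of length $\ell>0$.* Write $G(-w)=G(w)-\zeta$. The points $\zeta\pm\ell e$ are extreme in $K-K$, so they have equal norm. Hence $\zeta\perp e$, and we take $\bar z:=z-\zeta$.

*Case 2: $G(w)=\{z\}$.* Then $G(-w)$ is a single point $\bar z$. The point $z-\bar z$ is extreme in $K-K$, so its norm is $\operatorname{diam}K$. Thus $\tau\mapsto\|z(\tau)-\bar z\|^2$ is maximal at $\tau=t$, and differentiation gives the claim.

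The point $x+\lambda e$ has the same $e$-coordinate as $z$ and $\bar z$, and its $w$-coordinate lies between theirs. It therefore belongs to $[\bar z,z]\subseteq K$. Hence $\nu^Te\le0$, as required.

Finally, if $K$ has constant width, then $K-K$ is a disk and all sets $G(w)$, $w\ne0$, are singletons. So both conditions hold. □

In every dimension, admissibility characterizes constant width once a large enough ball is added.

**Theorem 5.4** *Let $W\subset\mathbb R^n$ be nonempty, compact and convex, and let $r>0$ satisfy $r\ge\frac12\operatorname{diam}W$. Then $K:=W+rB$ is admissible if and only if $W$ has constant width. In particular, balls are admissible.*

**Proof.** The body $K$ is smooth, and its widths exceed those of $W$ by $2r$. So necessity follows from Corollary 5.2.

For sufficiency, rescale so that $W-W=2\delta B$ and $r=1-\delta$. Then $\delta\le1/2$. For a unit vector $w$, the support points of $W$ in the directions $\pm w$ are unique and have the form $m(w)\pm\delta w$, where $m(-w)=m(w)$. The support point of $K$ in the direction $w$ is $m(w)+w$.

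For unit vectors $w,w'$, both vectors $m(w)-m(w')\pm\delta(w+w')$ belong to $W-W$. The parallelogram law gives $\|m(w)-m(w')\|\le\delta\|w-w'\|$. Since $m$ is even, we obtain, with $\Pi:=I-ww^T$,
$$\|m(w)-m(w')\|\le\delta\min\{\|w-w'\|,\|w+w'\|\}\le\sqrt2\,\delta\,\|\Pi w'\|.\tag{14}$$

Now consider the path $z(t)$. We may assume $\|\nu\|=1$ and $\dot z\ne0$. Then $x=m(\nu)+\nu$ and $z=m(w)+w$. By (14), $\|\dot z-\dot w\|\le\delta\|\dot w\|$. Hence $\dot w\ne0$, and the angle between $\dot z$ and $\dot w$ is at most $\arcsin\delta\le\pi/6$. Both vectors are orthogonal to $w$, so $\Pi d=\dot z+\rho\dot w$. This vector is nonzero and makes an angle of at most $\pi/6$ with $\dot z$.

On the other hand,
$$t\,\Pi d=\Pi(z-x)=-\Pi\nu+\Pi\big(m(w)-m(\nu)\big).$$
By (14), the last term has norm at most $\|\Pi\nu\|/\sqrt2$. So $\Pi\nu\ne0$, and $\Pi d$ makes an angle of at most $\pi/4$ with $-\Pi\nu$. Since $\pi/6+\pi/4<\pi/2$, we conclude that $\nu^T\dot z=(\Pi\nu)^T\dot z<0$. □

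Constant width alone is not sufficient in $\mathbb R^3$.

**Example 5.5** Rotate the Reuleaux triangle with vertices $(\pm\frac12,0,0)$ and $p_0:=(0,0,\frac{\sqrt3}2)$ about the third axis. The resulting body $K$ has constant width $1$. Let
$$x:=(0,\tfrac12,0),\qquad\nu:=(0,2,0)\in N(x),\qquad w:=(1,-2,\sqrt3).$$
Then $G(w+\nu)=\{p_0\}$ and $\|p_0-x\|=1$. The support point in the direction $w$ lies on the unit circular arc centered at $-(1,-2,0)/\sqrt{20}$. It is
$$z=\big(\beta,-2\beta,\sqrt{3/8}\big),\qquad\beta:=1/\sqrt8-1/\sqrt{20}<0.13.$$
Hence $\|z-x\|^2=5\beta^2+2\beta+5/8<0.97$. By Lemma 2.2, the pair $(Tw,T\nu)$ violates (2) for large $T$.

## 6 Summary and Discussion

We have shown that the constraint $x\in K$ can be added to the implicit Lagrangian, for all problems with positive definite Jacobians, exactly when $K$ satisfies (2). The result of [5] thus depends on the geometry of the orthant: no other self-dual cone, apart from rotated copies, has the same property.

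No fixed choice of $a$ and $b$ removes the difficulty for all $F$. It can, however, be removed by adapting $a$ to $F$. The proof below completes a square, as in the analysis of the derivative-free directions of [17, 18].

**Proposition 6.1** *Let $K$ be any nonempty closed convex set, let $x^*$ be a KKT-point of (1), and suppose that $A:=F'(x^*)$ satisfies*
$$a\|A^T\xi\|^2<4\,\xi^TA\xi\qquad\forall\xi\ne0.\tag{15}$$
*Then $x^*$ solves VI$(K,F)$.*

**Proof.** Since $z_b\in K$, we have $\nabla M(x^*)^T(x^*-z_b)\le0$. By (3) and (5), this gives
$$0\ge(u+A^Tv)^T(v+au)=u^Tv+a\big\|u+\tfrac12A^Tv\big\|^2+\big(v^TAv-\tfrac a4\|A^Tv\|^2\big).$$
All three terms are nonnegative, so all vanish. By (15), $v=0$, and then $u=0$. Now (3) gives $x^*=z_b$. □

For symmetric $A$, condition (15) says that the eigenvalues lie in $(0,4/a)$. The constant $4$ cannot be increased, even for planar cones and affine $F$.

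**Example 6.2** For $\varepsilon>0$, let $K:=\{x\in\mathbb R^2\mid0\le x_2\le\varepsilon x_1\}$ and $x^*:=(1,\varepsilon)^T$. Define
$$A:=\frac{1+\varepsilon}a\begin{pmatrix}\varepsilon^2&-2\varepsilon\\-2\varepsilon&4+\varepsilon\end{pmatrix},\qquad F(x):=\begin{pmatrix}1/((1+\varepsilon)b)\\2\varepsilon/a\end{pmatrix}+A(x-x^*).$$
The matrix $A$ is positive definite, and its largest eigenvalue tends to $4/a$ as $\varepsilon\downarrow0$.

For $x$ near $x^*$ and $t\in[a,b]$, the vector $x-tF(x)$ has a positive first and a negative second component. Hence $z_t=(x_1-tF_1(x),0)^T$, and (4) yields
$$M(x)=\frac{b-a}2\Big(F_1(x)^2+\frac{x_2^2}{ab}\Big),\qquad-\nabla M(x^*)=\frac{(b-a)\varepsilon}{ab}\begin{pmatrix}-\varepsilon\\1\end{pmatrix}\in N(x^*).$$
Near $x^*$ the function $M$ is a strictly convex quadratic. So $x^*$ is a strict local minimizer of (1), although $M(x^*)>0$.

On an inadmissible set one should therefore leave $M$ unconstrained, use the regularized gap function of [7], or choose $a$ according to (15).

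Theorem 3.3 covers every closed convex set, but our explicit descriptions do not. We have no corresponding list for unbounded sets other than cones, or for general convex bodies in dimension at least three. In particular, Theorem 5.4 and Example 5.5 leave open exactly which bodies of constant width are admissible in those dimensions.

## References

[1] G.P. Barker, M. Laidacker and G. Poole, *Projectionally exposed cones*, SIAM Journal on Algebraic and Discrete Methods, Vol. 8, pp. 100–105, 1987.

[2] G. Bigi and M. Passacantando, *D-gap functions and descent techniques for solving equilibrium problems*, Journal of Global Optimization, Vol. 62, pp. 183–203, 2015.

[3] E.D. Bolker, *A class of convex bodies*, Transactions of the American Mathematical Society, Vol. 145, pp. 323–345, 1969.

[4] H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, Amsterdam, 1973.

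[5] F. Facchinei and C. Kanzow, *On unconstrained and constrained stationary points of the implicit Lagrangian*, Journal of Optimization Theory and Applications, Vol. 92, pp. 99–115, 1997. Preprint title: *When are the (un)constrained stationary points of the implicit Lagrangian global solutions?*

[6] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, New York, 2003.

[7] M. Fukushima, *Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems*, Mathematical Programming, Vol. 53, pp. 99–110, 1992.

[8] L.C. Evans and R.F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, Boca Raton, 1992.

[9] G. Isac and A.B. Németh, *Monotonicity of metric projections onto positive cones of ordered Euclidean spaces*, Archiv der Mathematik, Vol. 46, pp. 568–576, 1986.

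[10] M.H. Li, K.W. Meng and X.Q. Yang, *Kurdyka–Łojasiewicz inequality and error bounds of D-gap functions for nonsmooth and nonmonotone variational inequality problems*, arXiv:2212.02759, 2022.

[11] S. Manecke and R. Sanyal, *Inscribable fans II: Inscribed zonotopes, simplicial arrangements, and reflection groups*, arXiv:2203.11062, 2022.

[12] O.L. Mangasarian and M.V. Solodov, *Nonlinear complementarity as unconstrained and constrained minimization*, Mathematical Programming, Vol. 62, pp. 277–297, 1993.

[13] J.-M. Peng, *Equivalence of variational inequality problems to unconstrained minimization*, Mathematical Programming, Vol. 78, pp. 347–355, 1997.

[14] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, second edition, Cambridge University Press, Cambridge, 2014.

[15] M.V. Solodov, *Stationary points of bound constrained minimization reformulations of complementarity problems*, Journal of Optimization Theory and Applications, Vol. 94, pp. 449–467, 1997.

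[16] M.V. Solodov and P. Tseng, *Some methods based on the D-gap function for solving monotone variational inequalities*, Computational Optimization and Applications, Vol. 17, pp. 255–277, 2000.

[17] N. Yamashita and M. Fukushima, *On stationary points of the implicit Lagrangian for nonlinear complementarity problems*, Journal of Optimization Theory and Applications, Vol. 84, pp. 653–663, 1995.

[18] N. Yamashita, K. Taji and M. Fukushima, *Unconstrained optimization reformulations of variational inequality problems*, Journal of Optimization Theory and Applications, Vol. 92, pp. 439–456, 1997.
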